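\documentclass[aps,prx,reprint,floatfix]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{{\hat{\rho}}}
\newcommand{\I}{{\hat{I}}}
\newcommand{\C}{{\mathcal{C}}}
\newcommand{\bC}{{\boldsymbol{\mathcal{C}}}}
\newcommand{\hP}{{\hat{P}}}
\newcommand{\hE}{{\hat{E}}}
\newcommand{\hX}{{\hat{X}}}
\newcommand{\hG}{{\hat{G}}}
\newcommand{\hPi}{{\hat{\Pi}}}
\newcommand{\bi}{{\boldsymbol{i}}}
\newcommand{\bj}{{\boldsymbol{j}}}
\newcommand{\PO}{{\mathcal{A}}}
\newcommand{\HS}{{\mathcal{H}}}
\newcommand{\SvN}{S_{\mathrm{vN}}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Bounding Observational Entropy in Finite Dimensions:\\ A Short Proof with All Equality Conditions}
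\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a finite-dimensional quantum system, the observational entropy of a sequence of generalized measurements lies between the von Neumann entropy and the logarithm of the dimension. It attains the lower bound exactly when the measurement refines the spectral decomposition of the state. We give a short, self-contained proof of this theorem of \v{S}afr\'anek and Thingna, including both equality conditions. Each outcome's share of the gap above the von Neumann entropy is written as the trace of a product of two positive operators. The share vanishes exactly when the measurement operator is supported in an eigenspace of the state, and the eigenvalue is then the ratio of probability to volume. Summing over outcomes gives both the bound and its equality condition. The same lemma, applied to diagonal matrices, gives the upper bound and the two accompanying monotonicity theorems. The proof uses neither data processing nor recovery maps.
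\end{abstract}
\maketitle

\section{Introduction}

The entropy that an observer assigns to a quantum system depends on what the observer can measure. The von Neumann entropy is appropriate when every measurement is available. For a fixed apparatus its place is taken by \emph{observational entropy}, which originates in von Neumann's work on the H-theorem~\cite{vN}. It was developed for sequences of projective measurements in Ref.~\cite{SDA}, and is now used in nonequilibrium thermodynamics~\cite{SW}.

\v{S}afr\'anek and Thingna~\cite{ST} extended this quantity to generalized measurements. Their main theorem places it between the von Neumann entropy and the logarithm of the (finite) dimension, and determines when each bound is attained. Two companion theorems show that it cannot grow when a measurement is added or refined.

The inequalities by themselves already have short proofs. The effort goes into the equality condition for the lower bound, which turns a coincidence of two numbers into a relation between operators. The elementary proofs~\cite{ST,TB} first replace the operators by a table of classical probabilities, and then need a separate argument to return to operators. The other route~\cite{BSS,NKWB} invokes monotonicity of the quantum relative entropy and Petz's theory of sufficiency~\cite{Petz} [see Append.~\ref{app:history} for an overview].

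In this work, we avoid the passage to classical probabilities. We insert the density matrix itself into the tangent-line inequality for $-x\ln x$. The defect in this inequality is a positive operator, and its kernel is an eigenspace of the state. The equality condition therefore appears directly as an eigenvalue equation,
\begin{equation}\label{eq:eigen}
\R\,\hPi_\bi=\frac{p_\bi}{V_\bi}\,\hPi_\bi ,
\end{equation}
where $\hPi_\bi$, $p_\bi$ and $V_\bi$ are the measurement operator, the probability and the volume of outcome $\bi$.

\subsection{Contributions and assumptions}

Our contribution is a simpler proof of known theorems. Its ingredients are classical, and the formula for the entropy gap that it produces is a basis-free form of an identity of Bai \emph{et al.}~\cite{Bai}. The simplification comes from keeping that formula in operator form, one outcome at a time. A single elementary lemma then yields all four inequalities of Ref.~\cite{ST} together with their equality conditions. Beyond calculus and the spectral theorem, no outside result is needed.

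Throughout, the Hilbert space $\HS$ has finite dimension $d$. The state may be singular or degenerate, and the measurements need not be projective or commute. We take the outcome sets to be finite, and remove this restriction in Append.~\ref{app:infinite}.

Section~\ref{sec:properties} fixes the definitions and states the theorems. Section~\ref{sec:inference} draws a consequence for state inference, and Sec.~\ref{sec:conclusion} concludes. The complete proofs are in Append.~\ref{app:proofs}, and Append.~\ref{app:differences} compares them with the earlier ones.

\section{Observational entropy with generalized measurements: Bounds and equality conditions}\label{sec:properties}

\subsection{Observational entropy: Review}

A \emph{coarse-graining} $\C=\{\PO_i\}$ is a family of completely positive maps whose sum preserves the trace. Performing $\bC=(\C_1,\dots,\C_n)$ in order gives an outcome $\bi=(i_1,\dots,i_n)$, described by the map $\PO_\bi=\PO_{i_n}\cdots\PO_{i_1}$. For a density matrix $\R$, the probability and the volume of this outcome are $p_\bi=\tr[\PO_\bi(\R)]$ and $V_\bi=\tr[\PO_\bi(\I)]$. The observational and von Neumann entropies are
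\begin{equation}
S_\bC=-\sum_\bi p_\bi\ln\frac{p_\bi}{V_\bi},\qquad \SvN=-\tr[\R\ln\R],
\end{equation}
with $0\ln0=0$. We need three more notions from Ref.~\cite{ST}.

\begin{definition}(Spectral coarse-graining): Write $\R=\sum_\lambda\lambda\hP_\lambda$, where $\lambda$ runs over the distinct eigenvalues, including zero if it occurs. Then $\C_\R$ denotes the projective measurement $\{\hP_\lambda(\bullet)\hP_\lambda\}$.
\end{definition}

\begin{definition}(POVM elements): The operator $\hPi_\bi$ is determined by $\tr[\hPi_\bi\hat Z]=\tr[\PO_\bi(\hat Z)]$ for all $\hat Z$. Thus $\hPi_\bi\geq0$ and $\sum_\bi\hPi_\bi=\I$, while $p_\bi=\tr[\hPi_\bi\R]$ and $V_\bi=\tr[\hPi_\bi]$.
\end{definition}

\begin{definition}\label{def:finer}(Refinement): Let $\bC$ and $\widetilde\bC$ have outcomes $\bi$ and $\bj$, respectively. We call $\bC$ \emph{finer} than $\widetilde\bC$, written $\bC\hookleftarrow\widetilde\bC$, if the outcomes of $\bC$ can be partitioned into sets $I^{(\bj)}$ with $\hPi_\bj=\sum_{\bi\in I^{(\bj)}}\hPi_\bi$ for every $\bj$.
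\end{definition}

Outcomes with $\hPi_\bi=0$ contribute to no sum and may be placed in any index set. We discard them, so that all volumes are positive.

\subsection{Main results: Bounds and monotonicity}

The following are Theorems 1--3 of Ref.~\cite{ST}, proved here in Append.~\ref{app:proofs}. In each of them, $\R$ is any density matrix on a space of dimension $d<\infty$, and $\bC$ is any vector of coarse-grainings.

\begin{theorem}\label{thm:bounds}(Bounds): We have
\begin{equation}
\SvN\leq S_\bC\leq\ln d .
\end{equation}
The lower bound is attained if and only if $\bC\hookleftarrow\C_\R$. The upper bound is attained if and only if $p_\bi=V_\bi/d$ for all $\bi$.
\end{theorem}

The proof also identifies the partition in the first condition: outcome $\bi$ belongs to the eigenvalue $p_\bi/V_\bi$.

\begin{theorem}\label{thm:added}(Adding a measurement): For any further coarse-graining $\C_{n+1}$, with outcomes $k$,
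\begin{equation}
S_{\bC,\C_{n+1}}\leq S_\bC .
\end{equation}
Equality holds if and only if $p_{\bi,k}=(V_{\bi,k}/V_\bi)\,p_\bi$ for all $\bi$ and $k$.
\end{theorem}

\begin{theorem}\label{thm:finer}(Refining a measurement): If $\bC\hookleftarrow\widetilde\bC$ with index sets $I^{(\bj)}$, then
\begin{equation}
S_\bC\leq S_{\widetilde\bC}.
\end{equation}
Equality holds if and only if $p_\bi=(V_\bi/V_\bj)\,p_\bj$ for all $\bj$ and all $\bi\in I^{(\bj)}$.
\end{theorem}

The four equality conditions look different, but each comes from the same matrix equation $\hX\hE=r\hE$. For the lower bound, $\hX$ is the state and $\hE$ is a POVM element. In the other three cases both matrices are diagonal.

\section{Consequence for quantum state inference}\label{sec:inference}

When $S_\bC=\SvN$, Ref.~\cite{ST} reconstructs the state by an iterative algorithm that groups overlapping POVM elements. A closed formula was later obtained from Petz's theorem~\cite{BSS}, and the states satisfying it were characterized in Ref.~\cite{NKWB}. Equation~\eqref{eq:eigen} connects these descriptions directly.

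\begin{corollary}\label{cor:inference} In finite dimension, the following are equivalent:
\begin{enumerate}
\item $S_\bC=\SvN$;
\item Eq.~\eqref{eq:eigen} holds for every $\bi$;
\item $\bC\hookleftarrow\C_\R$;
\item $\R=\sum_\bi(p_\bi/V_\bi)\hPi_\bi$.
\end{enumerate}
\end{corollary}

At the minimum, the state and its eigenspaces can thus be read off from the ratios $p_\bi/V_\bi$. The corollary is proved in Append.~\ref{app:corollary} and is not used for the theorems.

\section{Discussion and Conclusion}\label{sec:conclusion}

We have derived the bounds and the monotonicity of observational entropy in finite dimension, with all equality conditions, from one lemma about two positive matrices. The argument treats each outcome separately, so the completeness relation is needed only to add up the results. This is why non-orthogonal POVM elements and degenerate spectra cause no difficulty.

The argument does rely on volumes being traces, that is, on a uniform prior. Priors that do not commute with the state~\cite{Bai,NWKB} are outside its scope, as are infinite-dimensional systems.

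\appendix

\section{Historical overview}\label{app:history}

The original proof~\cite{ST} adapts the projective one of Ref.~\cite{SDA}. It applies Jensen's inequality once for each of the four inequalities. For the lower bound it works in an eigenbasis of $\R$. The equality case is then converted into an operator relation through Kraus operators, a map from outcomes to eigenvalues is constructed, and the converse is shown by contradiction.

Teixid\'o-Bonfill~\cite{TB} derived the inequalities from classical data processing, using the transition matrix $\tr[\hPi_\bi\hP_\lambda]/\tr[\hP_\lambda]$ for the lower bound. The equality condition for that bound is a separate and longer argument (Appendix A5 there). That work also treats the upper bound and Theorem~\ref{thm:added} as special cases of monotonicity, the latter reduction being noted in Ref.~\cite{ST} as well. We do the same.

Buscemi, Schindler, and \v{S}afr\'anek~\cite{BSS} obtained the lower bound from monotonicity of the quantum relative entropy. They obtained the equality condition from Petz's theorem, in the form of item 4 of Corollary~\ref{cor:inference}. Nagasawa \emph{et al.}~\cite{NKWB,NWKB} passed from that form to projectors using the theory of statistical sufficiency.

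The closest identity to ours is Eq.~(13) of Bai \emph{et al.}~\cite{Bai}. It expresses $S_\bC-\SvN$ as the Kullback--Leibler divergence between a forward and a retrodicted process. Expanding Eq.~\eqref{eq:defect} below in an eigenbasis of $\R$, and summing over outcomes, reproduces it.

Lemma~\ref{lma:main} is a form of Peierls' inequality~\cite{Peierls}, and its sum over a POVM is an inequality of Berezin--Lieb type~\cite{Berezin,Lieb}. The tangent-line method is the standard proof of Klein's inequality~\cite{Klein}. Equality in Jensen's trace inequality is studied in far greater generality in Ref.~\cite{FHH}. The fact that POVM elements supported in complementary subspaces add up to the corresponding projectors is also used in Ref.~\cite{Zhu}.

\section{Proofs of Theorems}\label{app:proofs}

Put $\eta(x)=-x\ln x$ and $r_\bi=p_\bi/V_\bi$, so that $S_\bC=\sum_\bi V_\bi\,\eta(r_\bi)$. For positive semidefinite matrices $\hE$ and $\hG$, the trace $\tr[\hE\hG]$ is the squared Hilbert--Schmidt norm of $\hG^{1/2}\hE^{1/2}$. Hence
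\begin{equation}\label{eq:fact}
\tr[\hE\hG]\geq0,\quad\text{with equality iff }\hG\hE=0.
\end{equation}

\begin{lemma}\label{lma:main}
Let $\hE\neq0$ and $\hX$ be positive semidefinite matrices of the same size, and let $r=\tr[\hE\hX]/\tr[\hE]$. Then
\begin{equation}
\tr[\hE\,\eta(\hX)]\leq\eta(r)\,\tr[\hE],
\end{equation}
with equality if and only if $\hX\hE=r\hE$.
\end{lemma}

\begin{proof}
If $r=0$, then $\hX\hE=0$ by Eq.~\eqref{eq:fact}, so $\eta(\hX)\hE=0$ and both sides vanish. If $r>0$, consider
\begin{equation}
g_r(x)=x\ln(x/r)-x+r .
\end{equation}
Since $g_r'(x)=\ln(x/r)$, this function is positive on $[0,\infty)$ except for a zero at $x=r$. Thus $g_r(\hX)$ is positive semidefinite and has the same kernel as $\hX-r\I$. Using $\tr[\hE\hX]=r\,\tr[\hE]$, we find
\begin{equation}\label{eq:defect}
\eta(r)\,\tr[\hE]-\tr[\hE\,\eta(\hX)]=\tr[\hE\,g_r(\hX)].
\end{equation}
By Eq.~\eqref{eq:fact}, this is nonnegative, and it is zero exactly when $g_r(\hX)\hE=0$, that is, when $(\hX-r\I)\hE=0$.
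\end{proof}

For a nonempty set $I$ of outcomes, let $p_I=\sum_{\bi\in I}p_\bi$ and $V_I=\sum_{\bi\in I}V_\bi$. With $\hE=\mathrm{diag}(V_\bi)_{\bi\in I}$ and $\hX=\mathrm{diag}(r_\bi)_{\bi\in I}$, the lemma becomes the familiar log-sum inequality,
\begin{equation}\label{eq:diag}
-\sum_{\bi\in I}p_\bi\ln\frac{p_\bi}{V_\bi}\leq-p_I\ln\frac{p_I}{V_I},
\end{equation}
with equality if and only if $p_\bi=(V_\bi/V_I)\,p_I$ for all $\bi\in I$.

\subsection{Proof of Theorem~\ref{thm:bounds}}

\begin{proof}
The upper bound and its equality condition are Eq.~\eqref{eq:diag} for the set of all outcomes, for which $p_I=1$ and $V_I=d$.

For the lower bound, apply the lemma with $\hE=\hPi_\bi$ and $\hX=\R$, and sum over $\bi$:
\begin{equation}
\SvN=\sum_\bi\tr[\hPi_\bi\,\eta(\R)]\leq\sum_\bi V_\bi\,\eta(r_\bi)=S_\bC .
\end{equation}
Equality holds exactly when $\R\hPi_\bi=r_\bi\hPi_\bi$ for all $\bi$.

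If this is so, each $r_\bi$ is an eigenvalue of $\R$, and the range of $\hPi_\bi$ lies in its eigenspace. Therefore
\begin{equation}
\hP_\lambda=\sum_\bi\hP_\lambda\hPi_\bi=\sum_{\bi:\,r_\bi=\lambda}\hPi_\bi ,
\end{equation}
which says that $\bC\hookleftarrow\C_\R$.

Conversely, let $\hP_\lambda=\sum_{\bi\in I^{(\lambda)}}\hPi_\bi$ for a partition $\{I^{(\lambda)}\}$. Then $\sum_{\bi\in I^{(\lambda)}}\tr[\hPi_\bi(\I-\hP_\lambda)]=0$. For $\bi\in I^{(\lambda)}$, Eq.~\eqref{eq:fact} gives $\hPi_\bi=\hP_\lambda\hPi_\bi$, and hence $\R\hPi_\bi=\lambda\hPi_\bi$. Taking the trace shows that $\lambda=r_\bi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:added}}

\begin{proof}
The maps of $\C_{n+1}$ sum to a trace-preserving map, so $\sum_kp_{\bi,k}=p_\bi$ and $\sum_kV_{\bi,k}=V_\bi$. Apply Eq.~\eqref{eq:diag} to the outcomes $(\bi,k)$ with $\bi$ fixed, and sum over $\bi$. The sum is an equality exactly when each of its terms is.
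\end{proof}

\subsection{Proof of Theorem~\ref{thm:finer}}

\begin{proof}
For $I=I^{(\bj)}$ we have $p_I=p_\bj$ and $V_I=V_\bj$. Sum Eq.~\eqref{eq:diag} over $\bj$. Again, the sum is an equality exactly when each of its terms is.
\end{proof}

\section{Key differences from earlier proofs}\label{app:differences}

\begin{enumerate}
\item \emph{No return from probabilities to operators.--} In Refs.~\cite{ST,TB}, the equality case of a classical inequality is a condition on transition probabilities, from which an operator statement must be rebuilt. Here it is the operator equation~\eqref{eq:eigen} from the start. No eigenbasis, transition matrix or Kraus decomposition is introduced.

\item \emph{No construction of the partition.--} The proof in Ref.~\cite{ST} compares pairs of eigenvectors to show that each outcome selects a single eigenvalue. Here that eigenvalue is known in advance, since it is the point $p_\bi/V_\bi$ at which the tangent is drawn.

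\item \emph{No imported theorem.--} References~\cite{BSS,NKWB} rest on quantum data processing and its equality case, both much deeper than the statement being proved. Here they are replaced by $g_r\geq0$ and Eq.~\eqref{eq:fact}.
\end{enumerate}

\section{Proof of the state inference formula}\label{app:corollary}

\begin{proof}
Items 1--3 of Corollary~\ref{cor:inference} were shown to be equivalent in the proof of Theorem~\ref{thm:bounds}. Summing item 2 over $\bi$ gives item 4. For the converse, expand
\begin{equation}
\sum_\bi\tr[\hPi_\bi(\R-r_\bi\I)^2]=\tr[\R^2]-\sum_\bi r_\bi p_\bi .
\end{equation}
Multiplying item 4 by $\R$ and taking the trace shows that the right-hand side is zero. By Eq.~\eqref{eq:fact}, $(\R-r_\bi\I)^2\hPi_\bi=0$ for every $\bi$. A Hermitian matrix has the same kernel as its square, so item 2 follows.
\end{proof}

\section{Infinitely many outcomes}\label{app:infinite}

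The applications in Ref.~\cite{ST} involve continuous outcomes, so we record that the theorems cover these too, still for $d<\infty$.

Let $\hPi_x\geq0$ be nonzero and measurable in $x$, with $\int\hPi_x\,d\mu=\I$. Every POVM on $\HS$ has this form, with $\mu$ its trace measure. Define $p_x$, $V_x$ and $r_x$ as before. Since $0\leq r_x\leq1$ and $\int V_x\,d\mu=d$, the entropy $S_\bC=\int V_x\,\eta(r_x)\,d\mu$ is finite. The relation $\bC\hookleftarrow\widetilde\bC$ now means that a measurable map $J$ between the outcome spaces satisfies
\begin{equation}\label{eq:push}
\int_B\hPi_y\,d\tilde\mu=\int_{J^{-1}(B)}\hPi_x\,d\mu
\end{equation}
for all measurable $B$. For counting measures this is Definition~\ref{def:finer}. In the equality conditions, ``all outcomes'' is to be read as ``almost all outcomes.''

The proof of the lower bound and of its equality condition applies the lemma to one outcome at a time. It remains valid with integrals in place of sums.

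For Theorem~\ref{thm:finer}, put $t_x=r_{J(x)}$. Equation~\eqref{eq:push} shows that $p_x=0$ almost everywhere on $\{t_x=0\}$. It also gives $\int t_xV_x\,d\mu=1$ and $-\int p_x\ln t_x\,d\mu=S_{\widetilde\bC}$. Consequently,
\begin{equation}
S_{\widetilde\bC}-S_\bC=\int_{t_x>0}V_x\,g_{t_x}(r_x)\,d\mu\geq0,
\end{equation}
with equality exactly when $r_x=t_x$ almost everywhere. A constant $J$ gives the upper bound of Theorem~\ref{thm:bounds}, and the map that forgets the last outcome gives Theorem~\ref{thm:added}, each with its equality condition.

\end{document}
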